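# Optimal Estimation of Multilinear Neighborhood Statistics over Bipartite Graphs under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of common neighbors of two vertices in a bipartite graph is linear in each of their neighbor lists. So are weighted and approximate overlaps, overlaps of several vertices, sizes of joins whose relations have different owners, and batches of such queries. We determine the optimal L2 loss of every such statistic of constant degree $k$ under edge local differential privacy (edge LDP), where the vertices of one layer report. With unlimited interaction, the loss is the max-min value of an explicit game between a graph and a noise covariance. With one round, it is the min-max value of the same game. At a constant privacy budget, both formulas are tight up to constant factors for a small constant $\delta>0$, and up to polylogarithmic factors under pure privacy. An unbiased $k$-round algorithm attains the interactive optimum, and $k-1$ rounds can be polynomially worse. For two query vertices, the optimum has a closed form involving a weighted Schatten-$2/3$ quasi-norm. We also obtain tight rates for $(p,q)$-biclique counting with arbitrary layer sizes.

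## 1 Introduction

Many questions about a bipartite graph compare the neighborhoods of vertices on one layer. In a user-item network, one may count the items bought by both of two users, or the pairs of their purchases that fall in one category. In contact tracing, one may count the pairs of visits that are close in time. In a federated database, each owner holds one relation, and one may ask for the size of their join under a public predicate. Each of these statistics is affine in every single neighbor list. We call such statistics *multilinear*.

Neighbor lists are sensitive, and edge LDP protects them without a trusted curator. He, Wang, Zhang, Lin and Zhang [1] study the basic case of two vertices and their common neighbors. They improve on one-round estimation by adding rounds and optimizing the division of the privacy budget, and they present the problem as a first step toward similarity computation and biclique counting. This raises three questions. What is the least error that any protocol can achieve for a given statistic? How should the budget be spent to achieve it? How many rounds are needed?

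Linear queries have a general theory based on matrix factorization [6–9]. For nonlinear statistics, tight bounds against interactive protocols are known for particular cases, notably inner products [2, 3] and subgraph counts [4]. In this paper, we answer the three questions for all multilinear statistics of constant degree.

Let $f$ be such a statistic. Suppose that each vertex $j$ adds Gaussian noise of covariance $Q_j^{-1}$ to its list, where the diagonal entries of $Q_j$ are at most one. Let $V(x,Q^{-1})$ be the L2 loss of evaluating $f$ on the noisy lists when the true graph is $x$. We prove that

$$
\text{optimal loss with any number of rounds}\;\approx\;\max_x\,\inf_Q\,V(x,Q^{-1}),
$$

$$
\text{optimal loss with one round}\;\approx\;\inf_Q\,\max_x\,V(x,Q^{-1}).
$$

**Challenges.** There are three obstacles.

- *Challenge 1:* The best noise for one vertex depends on the private lists of the others.
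- *Challenge 2:* A lower bound must cover nonlinear messages and unlimited interaction, in which the vertices may coordinate to reveal complementary information.
- *Challenge 3:* The maximizing graph may be atypical. Moreover, when $\delta>0$, a protocol may disclose some edges completely.

**Our approaches.** For Challenge 1, we choose the noise from the highest derivative of $f$ downward. The $k$-th derivative is public. Noise that suits the derivatives of order above $\ell$ lets the curator estimate those of order $\ell$ accurately enough to choose the next noise. For Challenge 2, we use a discrete Cramér–Rao inequality to extract a matrix $Q_j$ from the posterior distribution of each list. For Challenge 3, we interpolate the worst graph from a constant number of random graphs, and we repair the disclosed edges by a convexity argument.

**Contributions.**

- We characterize the optimal L2 loss of every multilinear statistic of constant degree, scalar or vector valued, for any number of vertices and rounds (Theorems 2–4). To our knowledge, this was open even for two vertices and a general bilinear form.
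- We characterize the optimal one-round loss (Theorems 1 and 5).
- We show that $k$ rounds always suffice for degree $k$, and that $k-1$ rounds can be polynomially worse (Theorem 6).
- We give a closed form for two query vertices (Theorem 7) and tight rates for biclique counting (Theorem 8).

## 2 Preliminary

### 2.1 Problem definition

Consider a bipartite graph with $n$ upper vertices and a set $L$ of $m$ lower vertices. We identify the graph with its neighbor lists $x=(x_j)_{j\in L}$, where $x_j\in\{0,1\}^n$. As in the algorithms of [1], only the lower vertices report.

**Definition 1 (Edge LDP protocol).** In each round, every lower vertex publishes a message. The message may depend on its list, its own independent coins, public coins, and all messages of earlier rounds. The *transcript* $T$ consists of the public coins and the messages, and the curator outputs a function of $T$. The protocol satisfies $(\varepsilon,\delta)$-edge LDP if
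$$\Pr_x[T\in\mathcal E]\le e^\varepsilon\Pr_{x'}[T\in\mathcal E]+\delta$$
for every event $\mathcal E$ and all graphs $x,x'$ that differ in one edge.

**Definition 2 (Multilinear statistic).** A map $f:(\mathbb R^n)^m\to\mathbb R^d$ is *$k$-linear* if each coordinate is a polynomial of degree at most $k$ that is affine in each list.

**Problem Statement.** The *L2 loss* of an estimate $\tilde f$ at $x$ is $\mathbb E\|\tilde f-f(x)\|_2^2$. Let $R_r(f)$ be the infimum, over $r$-round $(\varepsilon,\delta)$-edge LDP protocols, of the largest loss over all graphs. We aim to determine $R_1(f)$ and $R(f)=\inf_rR_r(f)$.

Asymptotic notation hides factors that depend only on $k$ and $\varepsilon$. We write $\Lambda=\ln(2\min\{n,1/\delta\})$. Thus $\Lambda$ is bounded for a fixed $\delta>0$, and $\Lambda=\ln(2n)$ for $\delta=0$.

For $S\subseteq L$, let $D_Sf(a)$ be the $d\times n^{|S|}$ matrix of mixed partial derivatives at $a$, with one derivative in each list of $S$. It has degree at most $k-|S|$ in $a$ and does not depend on the lists in $S$. A *profile* $\Sigma=(\Sigma_j)_{j\in L}$ is a family of positive semidefinite $n\times n$ matrices. Operations on profiles, and the semidefinite order $\preceq$, apply vertex by vertex. For a $d\times n^{|S|}$ matrix $B$, put
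$$
\|B\|_\Sigma^2=\operatorname{tr}\Big(B\big(\textstyle\bigotimes_{j\in S}\Sigma_j\big)B^\top\Big),
$$
and define
$$
V_\ell(a,\Sigma)=\sum_{|S|=\ell}\|D_Sf(a)\|_\Sigma^2,\qquad V=\sum_{\ell=1}^kV_\ell .
$$
These quantities increase with $\Sigma$, and $V(a,c\Sigma)\le c^kV(a,\Sigma)$ for $c\ge1$.

**Definition 3 (Allocation).** An *allocation* is a profile $Q$ of positive definite matrices whose diagonal entries are at most one. With $Q$ ranging over allocations and $x$ over graphs, let
$$
\Gamma(f,x)=\inf_QV(x,Q^{-1}),\qquad \Gamma(f)=\max_x\Gamma(f,x),\qquad \Gamma_1(f)=\inf_Q\max_xV(x,Q^{-1}).
$$

**Example 1.** An allocation divides a privacy budget among directions. Randomized response corresponds, up to constants, to $Q_j=I$. Releasing $v^\top x_j$ by the Laplace mechanism corresponds to the limiting case $Q_j=vv^\top/\|v\|_\infty^2$. The multiple-round algorithms of [1] combine these two choices.

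### 2.2 Warm up

If $J$ is a positive definite matrix indexed by a set $G\subseteq[n]$, let $J^+$ be its inverse padded with zeros to size $n\times n$. Then
$$
v^\top J^+v=\max_{b\in\mathbb R^G}\big(2b^\top v_G-b^\top Jb\big).\tag{1}
$$
Hence $J^+$ decreases when we pass to a principal submatrix of $J$ or add a positive semidefinite matrix to $J$. In particular, every allocation satisfies $Q_j^{-1}\succeq e_ie_i^\top$ for all $i$. It also satisfies $Q_j^{-1}\succeq I/n$, because $\operatorname{tr}Q_j\le n$.

**Lemma 1.** *Let $h=(h_j)$ consist of independent mean-zero vectors with covariance profile $\Sigma$. For every $S\subseteq L$, we have $\mathbb E D_Sf(a+h)=D_Sf(a)$ and*
$$
\mathbb E\|D_Sf(a+h)-D_Sf(a)\|_\Sigma^2=\sum_{S'\supsetneq S}\|D_{S'}f(a)\|_\Sigma^2 .
$$
*In particular, $\mathbb E\|f(a+h)-f(a)\|_2^2=V(a,\Sigma)$. If the covariance profile is only $\preceq\Sigma$, both second-moment identities hold with $\le$.*

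*Proof.* By Taylor's formula, $D_Sf(a+h)$ is the sum over $S'\supseteq S$ of $D_{S'}f(a)$ contracted with the vectors $h_j$, $j\in S'\setminus S$. For two distinct terms, some $h_j$ occurs in exactly one of them, so they are orthogonal in expectation. The second moment of the term $S'$ is $\|D_{S'}f(a)\|_\Sigma^2$, and it is monotone in the covariances. ∎

The next lemma is an instance of the tensor convexity results of Ando [11].

**Lemma 2.** *Each $V_\ell(a,Q^{-1})$ is jointly convex in the positive definite matrices $Q_j$.*

*Proof.* Given $Q$ and $Q'$, write $Q_j=C_jC_j^\top$ and $Q'_j=C_jH_jC_j^\top$ with $H_j$ diagonal. Along the segment $(1-t)Q+tQ'$, the function is a nonnegative combination of terms $\prod_{j\in S}(1-t+t\lambda_j)^{-1}$ with $\lambda_j>0$. Each term is log-convex in $t$, hence convex. ∎

Every allocation can be implemented privately. Chen and Peng [4] also give a pure-privacy substitute for Gaussian releases. We prove the form that we need.

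**Lemma 3.** *There is a number $1\le\kappa=O(\Lambda)$ such that, for every matrix $Q_j$ of an allocation, some mean-zero noise $\xi$ with $\operatorname{Cov}\xi\preceq\kappa Q_j^{-1}$ makes $x_j+\xi$ an $(\varepsilon,\delta)$-private release.*

*Proof.* We may assume $\varepsilon<1$. The map $x_j\mapsto Q_j^{1/2}x_j$ has Euclidean sensitivity at most one. For $\delta>0$, the Gaussian mechanism [10] therefore gives $\kappa=O(\ln(2/\delta))$. It remains to give a pure mechanism with $\kappa=O(\ln(2n))$.

Let $A=16+4\ln n$ and $s^2=A/\varepsilon^2$. Draw $N(0,s^2Q_j^{-1})$, and independently add $\mathrm{Lap}(4/\varepsilon)$ to each coordinate with probability $1/n$. The covariance is
$$s^2Q_j^{-1}+\frac{32}{n\varepsilon^2}I\preceq\frac{A+32}{\varepsilon^2}Q_j^{-1}.$$

Fix an entry $i$. Since $Q_j^{-1}\succeq e_ie_i^\top$, the noise is distributed as $\zeta e_i$ plus an independent vector. Here $\zeta$ has density $g=(1-1/n)\phi+\psi/n$, where $\phi$ is the $N(0,s^2)$ density and $\psi$ is its convolution with the Laplace density. By post-processing, it suffices to show $|g'|\le\varepsilon g$.

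We have $|\psi'|\le\varepsilon\psi/4$, and Jensen's inequality gives $\psi(0)\ge\phi(0)e^{-16/A}\ge\phi(0)/e$. If $|z|\le\varepsilon s^2$, then $|\phi'(z)|\le\varepsilon\phi(z)$. If $|z|=t\varepsilon s^2$ with $t>1$, then
$$
\frac{|\phi'(z)|}{\varepsilon\psi(z)}\le te^{1-At^2/2+At/4}\le te^{1-At/4}\le e^{1-A/4}=\frac{e^{-3}}n .
$$
In both cases $|g'(z)|\le\varepsilon g(z)$. ∎

## 3 A one-round approach

With one round, a single allocation must serve every graph.

> **Algorithm 1: `FixedAlloc`**
>
> 1. The curator chooses an allocation $Q$ with $\max_xV(x,Q^{-1})\le2\Gamma_1(f)$.
> 2. Each vertex $j$ publishes $\hat x_j=x_j+\xi_j$, using Lemma 3 with $Q_j$.
> 3. The curator returns $f(\hat x)$.

Here and below, a choice within a factor of two of the infimum exists. Indeed, since $Q_j^{-1}\succeq I/n$, the infimum is zero only when the objective vanishes identically.

**Theorem 1.** *`FixedAlloc` is unbiased, has L2 loss $O(\Lambda^k\Gamma_1(f))$, and satisfies $(\varepsilon,\delta)$-edge LDP.*

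*Proof.* By Lemma 1, the estimate is unbiased and its loss is at most $V(x,\kappa Q^{-1})\le2\kappa^k\Gamma_1(f)$. Each edge affects one release, which is private by Lemma 3. ∎

## 4 A multiple-round approach

Interaction lets the curator compete with the allocation that it would choose if it knew the graph. Round $t$ of the following algorithm handles the derivatives of order $k-t+1$. The matrices $P_t$ increase with $t$, so the accuracy gained for higher orders is retained.

> **Algorithm 2: `AdaptAlloc`**
>
> 1. Set $P_0=0$ and $\hat x^{(0)}=0$.
> 2. For $t=1,\dots,k$:
>    - The curator chooses an allocation $Q$ that minimizes $V_{k-t+1}\big(\hat x^{(t-1)},(P_{t-1}+Q/k)^{-1}\big)$ within a factor of two. It publishes $P_t=P_{t-1}+Q/k$.
>    - Each vertex $j$ publishes $\hat x^{(t)}_j=x_j+\xi^{(t)}_j$ with fresh noise, using Lemma 3 with its matrix in $P_t$ and budget $(\varepsilon/k,\delta/k)$.
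> 3. The curator returns $f(\hat x^{(k)})$.

**Theoretical analysis for `AdaptAlloc`.** Each vertex uploads $kn$ numbers. By Lemma 2, the curator solves $k$ convex programs, whose size is polynomial in $m,n,d$ for fixed $k$. The loss bound holds graph by graph.

**Theorem 2.** *On every graph $x$, `AdaptAlloc` is unbiased and has L2 loss $O(\Lambda^k\Gamma(f,x))$.*

*Proof.* Fix an allocation $Q^*$ with $V(x,(Q^*)^{-1})\le2\Gamma(f,x)$. Put $\Phi_0=0$ and
$$\Phi_t=\sum_{\ell>k-t}V_\ell(x,\kappa P_t^{-1}).$$
Applying Lemma 1 conditionally on the first $k-1$ rounds shows that the output is unbiased and has loss at most $\mathbb E\Phi_k$.

Fix $t$ and let $\ell=k-t+1$. Let $B$ and $\hat B$ be the families of derivatives $D_Sf$ with $|S|=\ell$, evaluated at $x$ and at $\hat x^{(t-1)}$ respectively. For such a family, write $|B|_P^2=\sum_{|S|=\ell}\|B_S\|^2_{\kappa P^{-1}}$. This norm decreases as $P$ increases.

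If $t=1$, then $\hat B=B$ because the derivatives of order $k$ are constant, and we put $e=0$. Otherwise put $e=|\hat B-B|_{P_{t-1}}$. The profile $P_{t-1}$ is fixed before $\xi^{(t-1)}$ is drawn. Lemma 1 thus gives $\mathbb Ee^2\le2^k\,\mathbb E\Phi_{t-1}$, since a set $S'$ of size at most $k$ has at most $2^k$ subsets.

The profile $P^*=P_{t-1}+Q^*/k$ was available to the curator. Therefore
$$
|B|_{P_t}\le|\hat B|_{P_t}+e\le\sqrt2\,|\hat B|_{P^*}+e\le\sqrt2\,|B|_{Q^*/k}+(1+\sqrt2)e .
$$
Also $|B|^2_{Q^*/k}\le2(\kappa k)^k\Gamma(f,x)$, and $\Phi_t\le\Phi_{t-1}+|B|_{P_t}^2$ because $P_t\succeq P_{t-1}$. Hence
$$
\mathbb E\Phi_t\le(1+12\cdot2^k)\,\mathbb E\Phi_{t-1}+8(\kappa k)^k\Gamma(f,x).
$$
Iterating $k$ times proves the claim. ∎

**Theorem 3.** *`AdaptAlloc` satisfies $(\varepsilon,\delta)$-edge LDP.*

*Proof.* Each $P_t$ is an allocation determined by earlier messages. For every history, each release is $(\varepsilon/k,\delta/k)$-private by Lemma 3. An edge belongs to one vertex, which makes $k$ releases. Sequential composition [10] completes the proof. ∎

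## 5 Lower bounds

We now show that no protocol improves on the two formulas by more than a constant factor. Throughout, $\delta_k=1/(8k\,6^k)$.

### 5.1 From a transcript to an allocation

Run a protocol on a random graph $X$ with independent lists. Each message depends on the private state of only one vertex. Consequently, the pairs (list, private coins) remain independent across vertices given the transcript. This is the standard rectangle property, used for privacy in [2].

Let $\nu_j$ be the law of $X_j$ given $T$, with mean $\mu_j$ and covariance $C_j$. If the protocol has loss at most $R$ on every graph, Lemma 1 applied to the posterior gives
$$
R\ge\mathbb E\big\|f(X)-\mathbb E[f(X)\mid T]\big\|_2^2=\mathbb EV(\mu,C).\tag{2}
$$
For $y\in\{0,1\}^n$, let $y^{\oplus i}$ be $y$ with entry $i$ flipped. The least posterior probability of guessing $X_{ji}$ wrongly from all other entries is
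$$w_{ji}=\sum_{y:\,y_i=0}\min\{\nu_j(y),\nu_j(y^{\oplus i})\}.$$

**Lemma 4.** *Suppose that $X_{ji}$ is independent of all other entries and $\Pr[X_{ji}=1]\in[\rho,1-\rho]$. Let $\theta=\rho e^{-\varepsilon}/2$. Then $\Pr[w_{ji}<\theta]\le2\delta$.*

*Proof.* Fix all other entries. Let $\mathsf P_0,\mathsf P_1$ be the transcript laws for the two values of $X_{ji}$, and let $\mathsf P_0\wedge\mathsf P_1$ have the smaller of their densities. Split an event $\mathcal E$ according to which density is smaller, and apply privacy on one part. This gives
$$(\mathsf P_0\wedge\mathsf P_1)(\mathcal E)\ge e^{-\varepsilon}(\mathsf P_b(\mathcal E)-\delta),\qquad b=0,1.$$
Both values of the entry have prior probability at least $\rho$. Averaging over the other entries, we obtain
$$
\mathbb E[w_{ji}\mathbf 1_{\mathcal E}]\ge\rho\,\mathbb E\big[(\mathsf P_0\wedge\mathsf P_1)(\mathcal E)\big]\ge2\theta(\Pr[\mathcal E]-\delta).
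$$
For $\mathcal E=\{w_{ji}<\theta\}$, the left side is at most $\theta\Pr[\mathcal E]$. ∎

A *partial allocation* $J$ assigns to each vertex a set $G_j\subseteq[n]$ of *covered* entries and a positive definite matrix $J_j$ indexed by $G_j$, with diagonal entries at most one. The profile $J^+$ puts no noise on uncovered entries.

**Lemma 5.** *Suppose that all entries of $X$ are independent, with means in $[\rho,1-\rho]$. There is a partial allocation $J$, with each $J_j$ determined by $\nu_j$, such that $J^+\preceq(4e^\varepsilon/\rho)\,C$ and each entry is uncovered with probability at most $2\delta$.*

*Proof.* Let $G_j=\{i:w_{ji}\ge\theta\}$. Lemma 4 gives the probability bound. Now fix the transcript and the vertex, and drop the index $j$. For $i\in G$, define on the support of $\nu$ the score
$$
s_i(y)=(2y_i-1)\,\frac{\min\{\nu(y),\nu(y^{\oplus i})\}}{w_i\,\nu(y)} .
$$
Pairing $y$ with $y^{\oplus i}$ shows that $s_i$ is orthogonal under $\nu$ to every function that does not depend on $y_i$. Moreover, $\mathbb E_\nu[s_iy_i]=1$ and $\mathbb E_\nu s_i^2\le2/w_i\le2/\theta$.

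Let $F=\mathbb E_\nu[ss^\top]$. For $b\in\mathbb R^G$ and $v\in\mathbb R^n$, these identities give $\mathbb E_\nu[(b^\top s)\,v^\top(y-\mu)]=b^\top v_G$. In particular, $F$ is positive definite. Expanding $\mathbb E_\nu\big(v^\top(y-\mu)-b^\top s\big)^2\ge0$ yields
$$v^\top Cv\ge2b^\top v_G-b^\top Fb.$$
By (1), $C\succeq F^+$. Take $J=(\theta/2)F$. ∎

The next lemma shows that entries which are rarely uncovered do not help.

**Lemma 6.** *Let $\mathcal X$ be a set of graphs and $\eta=1/(4k3^k)$. Let $J$ be a random partial allocation that leaves each entry uncovered with probability at most $\eta$. If $\mathbb EV(a,J^+)\le K$ for all $a\in\mathcal X$, then*
$$\inf_Q\max_{a\in\mathcal X}V(a,Q^{-1})\le2\cdot3^kK.$$

*Proof.* Let $\gamma$ be the left side, and let $Q$ be any allocation. Define a random profile $Q'$ by the block decomposition
$$
Q'_j=\big(J_j+Q_j[G_j]\big)\ \oplus\ \eta^{-1}Q_j[G_j^c],
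$$
where brackets denote principal submatrices. Each diagonal entry has expectation at most $3$, so $\mathbb EQ'/3$ is an allocation.

Write $(Q')^{-1}=A+A'$ according to the two blocks. By (1),
$$A\preceq J^+,\qquad A\preceq Q^{-1},\qquad A'\preceq\eta Q^{-1}.$$
Expand each tensor product of the matrices $A_j+A'_j$. Bound the term without any $A'_j$ by the first inequality, and all other terms by the last two. This gives
$$
V(a,(Q')^{-1})\le V(a,J^+)+\big((1+\eta)^k-1\big)V(a,Q^{-1}).
$$
We have $(1+\eta)^k-1\le2k\eta$. Lemma 2 and Jensen's inequality now imply
$$
\gamma\le3^k\max_{a\in\mathcal X}V\big(a,(\mathbb EQ')^{-1}\big)\le3^kK+\tfrac12\max_{a\in\mathcal X}V(a,Q^{-1}).
$$
Taking the infimum over $Q$ gives $\gamma\le3^kK+\gamma/2$. ∎

### 5.2 Any number of rounds

**Theorem 4.** *For every $k$-linear $f$ and $0\le\delta\le\delta_k$, we have $R(f)=\Omega(\Gamma(f))$. Consequently,*
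$$\Omega(\Gamma(f))\le R(f)\le R_k(f)\le O(\Lambda^k\Gamma(f)).$$

*Proof.* Consider a protocol with loss at most $R$ on every graph. First run it on any $X$ as in Lemma 5, with $\rho=1/(k+1)$. By Lemma 1,
$$
\mathbb E[V(X,C)\mid T]=\sum_{S\ne\emptyset}\ \sum_{S'\supseteq S}\|D_{S'}f(\mu)\|_C^2\le2^kV(\mu,C).
$$
Together with (2), this shows that the partial allocation of Lemma 5 satisfies
$$\mathbb EV(X,J^+)=O(R).\tag{3}$$

We transfer (3) to an arbitrary graph $a$ by a random self-reduction of polynomials, in the style of [12, 13]. Color the $mn$ entries independently and uniformly with $\{0,1,\dots,k\}$. For $Z\subseteq[k]$, let $X^Z$ be $a$ with every entry whose color lies in $Z$ flipped.

The graph $X^Z$ is an affine function of the indicator vector of $Z$. For $S\ne\emptyset$, the matrix $D_Sf$ has degree at most $k-1$, so its alternating sum over this $k$-dimensional cube vanishes. Thus
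$$
D_Sf(a)=\sum_{Z\ne\emptyset}(-1)^{|Z|+1}D_Sf(X^Z).
$$
By Cauchy–Schwarz, for every coloring and every profile $\Sigma$,
$$V(a,\Sigma)\le2^k\sum_{Z\ne\emptyset}V(X^Z,\Sigma).\tag{4}$$

For fixed $Z\ne\emptyset$, the entries of $X^Z$ are flipped independently with probability $|Z|/(k+1)\in[\rho,1-\rho]$. Run the protocol on each $X^Z$, and let $J^Z$ be the resulting partial allocation. Each pair $(X^Z,J^Z)$ satisfies (3).

Restrict all the $J^Z$ to the entries covered by every one of them, and let $J$ be $2^{-k}$ times the sum of these restrictions. This is a partial allocation, and (1) gives $J^+\preceq2^k(J^Z)^+$ for every $Z$. Hence (3) and (4) imply $\mathbb EV(a,J^+)=O(R)$.

Each entry is uncovered with probability at most $2^{k+1}\delta\le\eta$. Lemma 6 with $\mathcal X=\{a\}$ gives $\Gamma(f,a)=O(R)$. The upper bound follows from Theorems 2 and 3. ∎

### 5.3 One round

**Theorem 5.** *For every $k$-linear $f$ and $0\le\delta\le\delta_k$, we have $R_1(f)=\Omega(\Gamma_1(f))$.*

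*Proof.* Run a one-round protocol with worst-case loss $R$ on a uniform graph $X$. Let $T_0$ be the public coins and $T_j$ the message of vertex $j$. Then $\mu_j$ and $C_j$ depend only on $(T_0,T_j)$. Given $T_0$, the pairs $(X_j,T_j)$ are independent, and $\mathbb E[\mu_j\mid T_0]=\frac12\mathbf 1$.

Fix a graph $a$ and a set $Z\subseteq L$. Consider the hybrid input with lists $X_j$ for $j\in Z$ and $a_j$ otherwise. Since there is only one round, the vertices in $Z$ behave as before. The posterior mean $\mu^Z$ equals $\mu_j$ on $Z$ and $a_j$ elsewhere, and the posterior covariance vanishes outside $Z$. By (2),
$$R\ge\mathbb E\sum_{\emptyset\ne S\subseteq Z}\|D_Sf(\mu^Z)\|_C^2 .$$

Now include each vertex in $Z$ independently with probability $t>0$, and put $a^t=(1-t)a+\frac t2\mathbf 1$. For a fixed $S$, condition on $T_0$, on $(T_j)_{j\in S}$, and on the event $S\subseteq Z$. The norm is then fixed. The lists $\mu^Z_j$ with $j\notin S$ are independent with means $a^t_j$, so $D_Sf(\mu^Z)$ has conditional mean $D_Sf(a^t)$. Jensen's inequality gives
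$$R\ge t^k\,\mathbb EV(a^t,C).$$

For $S\neq\emptyset$, the polynomial $t\mapsto D_Sf(a^t)$ has degree at most $k-1$. Therefore
$$D_Sf(a)=\sum_{r=1}^k(-1)^{r+1}\binom krD_Sf(a^{r/k}),$$
and so $\mathbb EV(a,C)\le4^kk^kR$. The random profile $C$ does not depend on $a$. Apply Lemma 5 with $\rho=1/2$, and then Lemma 6 with $\mathcal X$ the set of all graphs. ∎

### 5.4 Fewer than $k$ rounds

Fix an integer $b\ge2$ and put $K_j=b^{2^{j-1}}$. Consider a tree of height $k$ in which each node of height $j$ has $K_j$ children. Vertex $j\in[k]$ holds one sign $2x_{ji}-1$ for each tree edge from height $j$ to height $j-1$. Lists of length $n=K_1\cdots K_k=b^{2^k-1}$ suffice.

Let $g_k$ be the sum, over root-to-leaf paths, of the product of the signs on the path. This statistic is $k$-linear. With $g_0=1$, it obeys the recursion
$$g_j=\sum_{i=1}^{K_j}z_iH_i,$$
where $z$ lists the signs below the root and $H_i$ is the value of $g_{j-1}$ on the $i$-th subtree. Put $N_j=K_2\cdots K_j=b^{2^j-2}$.

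**Theorem 6.** *Let $k\ge2$, $\theta=e^{-\varepsilon}/4$, and $\delta\le(\theta^2/3)^{k-2}/8$. Then*
$$R_k(g_k)=O(\Lambda^kN_k),\qquad R_{k-1}(g_k)=\Omega\big(n^{2/(2^k-1)}N_k\big).$$

*Proof. Upper bound.* Treat the signs as the variables, which changes $V$ by a factor of at most $4^k$. Let $\gamma_j=\Gamma(g_j)$ in these variables, so $\gamma_0=0$. At a given input, use block diagonal allocations for the vertices below $j$, with one nearly optimal block per subtree.

We have $|H_i|\le K_1\cdots K_{j-1}=\sqrt{N_j}$, so vertex $j$ may use $Q_j=(I+HH^\top/N_j)/2$. Then $Q_j^{-1}\preceq2I$ and $H^\top Q_j^{-1}H\le2N_j$. Let $V^{(i)}$ be the value of $V$ on the $i$-th subtree. Computing the variance with Gaussian noise, as Lemma 1 permits, gives
$$V=H^\top Q_j^{-1}H+\sum_i\big(1+(Q_j^{-1})_{ii}\big)V^{(i)}.$$
Thus $\gamma_j\le2N_j+3K_j\gamma_{j-1}$, and $\gamma_j\le5^jN_j$ by induction. Apply Theorem 2.

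*Lower bound.* Give the $b$ edges below each node of height one a common uniform sign. Give all other edges uniform signs, and make all these choices independently. The lists are independent, $\mathbb Eg_j=0$, and $\mathbb Eg_j^2=b^2N_j=:\tau_j$. The inequality $\mathbb E(\sum_iz_iH_i)^4\le3\,\mathbb E(\sum_iH_i^2)^2$ gives $\mathbb Eg_j^4\le3^{j-1}\tau_j^2$ by induction.

We prove the following claim by induction on $j\le k$: every private $(j-1)$-round protocol on a tree of height $j$, possibly with extra vertices holding fixed lists, satisfies
$$\mathbb E\operatorname{Var}(g_j\mid T)\ge\theta^{j-1}\tau_j.$$
For $j=1$ there are no messages, and the claim holds.

Let $j\ge2$. Let $T'$ be the transcript of the first $j-2$ rounds, and let $T''$ add the last message of vertex $j$. Let $Y$ be the lists of vertices $1,\dots,j-1$. By the rectangle property, $z$ and $Y$ are independent given $T''$, and $Y$ has the same law given $T''$ as given $T'$. Given $(T'',Y)$, the remaining messages are independent of $z$. Hence
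$$
\mathbb E\operatorname{Var}(g_j\mid T)\ge\mathbb E\operatorname{Var}(g_j\mid T,Y)=\mathbb E\,\Psi^2,\qquad\Psi=\big\langle z-\mathbb E[z\mid T''],H\big\rangle .
$$

Work conditionally on $T''$. As in direct-sum arguments for communication [14], reveal the two vectors in opposite orders:
$$u_i=z_i-\mathbb E[z_i\mid z_{<i}],\qquad v_i=H_i-\mathbb E[H_i\mid H_{>i}].$$
The products $u_iv_i$ are orthogonal. In the sum $\mathbb E[u_iv_i\Psi]=\sum_l\mathbb E[u_iz_l]\,\mathbb E[v_iH_l]$, the first factor vanishes for $l<i$ and the second for $l>i$. The remaining term is $\mathbb Eu_i^2\,\mathbb Ev_i^2$. Bessel's inequality gives
$$
\mathbb E[\Psi^2\mid T'']\ge\sum_i\mathbb E[u_i^2\mid T'']\,d_i\ge\sum_i2w_{ji}\,d_i,\qquad d_i=\mathbb E[v_i^2\mid T'].
$$
The last step uses that conditioning reduces expected variance, and that the variance of a sign is at least twice its smaller probability.

Now take expectations over the transcript. After fixing $z$ and all subtrees except the $i$-th, $T'$ is the transcript of a private $(j-2)$-round protocol on that subtree. By induction, $\mathbb Ed_i\ge\theta^{j-2}\tau_{j-1}$. Also $\mathbb Ed_i^2\le\mathbb EH_i^4\le3^{j-2}\tau_{j-1}^2$. Lemma 4 and Cauchy–Schwarz yield
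$$
\mathbb E[2w_{ji}d_i]\ge2\theta\Big(\theta^{j-2}-\sqrt{2\delta\,3^{j-2}}\Big)\tau_{j-1}\ge\theta^{j-1}\tau_{j-1}.
$$
Summing over the $K_j$ subtrees proves the claim. Finally, $\tau_k=b^2N_k$ and $b^2=n^{2/(2^k-1)}$. ∎

## 6 Evaluation on concrete statistics

### 6.1 Two query vertices

Let $f(x)=x_1^\top Mx_2$, where $M\ne0$ is a public similarity matrix on the upper layer. The common neighbor count is the case $M=I$. The global sensitivity of $f$ is
$$\Delta=\max_x\max\{\|Mx_2\|_\infty,\|M^\top x_1\|_\infty\},$$
and a trusted curator achieves loss $O(\Delta^2)$. For a matrix $B$ with singular values $s_r$, write $\|B\|_{2/3}=(\sum_rs_r^{2/3})^{3/2}$. Define
$$\sigma(M)=\max_{W_1,W_2}\big\|W_1^{1/2}MW_2^{1/2}\big\|_{2/3},$$
where $W_1,W_2$ range over nonnegative diagonal matrices of trace one. The next theorem identifies $\sigma(M)^2$ as the extra loss incurred without a trusted curator.

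**Theorem 7.** $\ \max\{\Delta^2,\sigma(M)^2\}\le\Gamma(f)\le4\Delta^2+4\sigma(M)^2.$

*Proof.* With $v_1=Mx_2$ and $v_2=M^\top x_1$,
$$V(x,Q^{-1})=v_1^\top Q_1^{-1}v_1+v_2^\top Q_2^{-1}v_2+\operatorname{tr}(Q_1^{-1}MQ_2^{-1}M^\top).$$
Let $\gamma$ be the infimum of the last term. Since $Q_j^{-1}\succeq e_ie_i^\top$, we have $\Gamma(f)\ge\max\{\Delta^2,\gamma\}$. Replacing each $Q_j$ by $(Q_j+v_jv_j^\top/\Delta^2)/2$ shows that $\Gamma(f)\le4\Delta^2+4\gamma$. It remains to prove $\gamma=\sigma(M)^2$.

Hölder's inequality for singular values states that $\|ABC\|_{2/3}\le\|A\|_F\|B\|_F\|C\|_F$. Apply it to
$$W_1^{1/2}Q_1^{1/2},\qquad Q_1^{-1/2}MQ_2^{-1/2},\qquad Q_2^{1/2}W_2^{1/2}.$$
Since $\operatorname{tr}(W_jQ_j)\le1$, we obtain $\sigma(M)^2\le\gamma$.

Conversely, the program defining $\gamma$ is convex by Lemma 2 and is strictly feasible. By Lagrange duality, there are nonnegative diagonal matrices $W_1,W_2$, with traces $t_1,t_2$, such that
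$$
\gamma=\inf_{Q_1,Q_2\succ0}\Big[\operatorname{tr}(Q_1^{-1}MQ_2^{-1}M^\top)+\operatorname{tr}(W_1Q_1)+\operatorname{tr}(W_2Q_2)\Big]-t_1-t_2 .
$$
For $\alpha>0$, let $\bar W_j=W_j+\alpha I$, and take a singular value decomposition $\bar W_1^{1/2}M\bar W_2^{1/2}=O_1\operatorname{diag}(s)O_2^\top$. Choose
$$Q_j=\bar W_j^{-1/2}O_j\operatorname{diag}(s+\alpha)^{2/3}O_j^\top\bar W_j^{-1/2}.$$
Each of the three traces is then at most $\sum_r(s_r+\alpha)^{2/3}$. Letting $\alpha\to0$ and using the AM–GM inequality gives
$$\gamma\le3\big(t_1t_2\,\sigma(M)^2\big)^{1/3}-t_1-t_2\le\sigma(M)^2.\qquad∎$$

**Example 2 (Categories).** Divide the upper layer into $n/b$ categories of size $b$, and let $M_{ii'}=1$ when $i$ and $i'$ share a category. Then $\Delta=b$. The matrix $W_1^{1/2}MW_2^{1/2}$ has one singular value per category, namely the geometric mean of the two weights of that category. Hölder's inequality gives $\sigma(M)^2=n/b$, so $\Gamma(f)=\Theta(b^2+n/b)$.

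For one round, the allocation $Q_j=(I+M)/2$ gives $\Gamma_1(f)=O(nb)$. Conversely, let $x_2$ be a uniformly random union of categories. Then $\mathbb E\,v_1^\top Q_1^{-1}v_1\ge\frac{b^2}4\sum_c\mathbf 1_c^\top Q_1^{-1}\mathbf 1_c\ge nb/4$, where $\mathbf 1_c$ is the indicator of category $c$. Hence $\Gamma_1(f)=\Theta(nb)$.

The direct extension of the single-source estimator of [1] has worst-case loss $\Theta(nb^2)$. At $b=n^{1/3}$, this is $n^{5/3}$, whereas the optimal orders are $n^{4/3}$ in one round and $n^{2/3}$ in two.

**Example 3 (Time windows).** Let $M$ be circulant with $b<n$ consecutive ones in each row, so $\Delta=b$. Its singular values are $s_0=b$ and $s_r=|\sin(\pi br/n)/\sin(\pi r/n)|$ for $0<r<n$. Let $\beta$ be the average of $s_r^{2/3}$. Uniform weights give $\sigma(M)^2\ge n\beta^3$, and the limiting allocation $Q_j=(M^\top M)^{1/3}/\beta$ gives the reverse inequality.

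For $r\ne0$ we have $\sin^2(\pi br/n)\le s_r^{2/3}\le|\sin(\pi r/n)|^{-2/3}$, so $\beta=\Theta(1)$. Thus $\Gamma(f)=\Theta(b^2+n)$. Counting visits within $\sqrt n$ time slots of each other is no harder than counting exact coincidences.

### 6.2 Biclique counting

For $P\subseteq L$, let $c_P$ be the number of common neighbors of $P$. The $(p,q)$-biclique count is $B_{p,q}=\sum_{|P|=p}\binom{c_P}q$. It is not multilinear for $q\ge2$, but the lower bounds transfer to it. In the next theorem, constants may depend on $p$, $q$ and $\varepsilon$.

**Theorem 8.** *Let $m\ge p\ge2$, $n\ge q\ge1$, and $0\le\delta\le\delta_p/q$. Put $\Delta=m^{p-1}n^{q-1}$. Then*
$$R_1(B_{p,q})=\Theta(\Delta^2mn),\qquad R(B_{p,q})=\Theta\big(\Delta^2(m+n)\big),$$
*and two rounds attain the second bound.*

*Proof. Lower bounds.* The statistic $B_{p,1}$ is $p$-linear. At the complete graph, its derivative in one list is $\binom{m-1}{p-1}\mathbf 1^\top$, and its derivative in two lists is the bilinear form $\binom{m-2}{p-2}I$. Since $\sigma(I)^2=n$, summing over vertices and pairs gives $\Gamma(B_{p,1})=\Omega(m^{2p-2}(m+n))$.

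Next let all lists equal one uniformly random $y$. The derivative in each list is $\binom{m-1}{p-1}y^\top$, and $\mathbb E\,y^\top Q_j^{-1}y\ge n/4$. Hence $\Gamma_1(B_{p,1})=\Omega(m^{2p-1}n)$. Theorems 4 and 5 settle the case $q=1$.

For general $q$, start from a graph with $h=\lfloor n/q\rfloor$ upper vertices. For $r=0,\dots,q-1$, add $rh$ upper vertices adjacent to all of $L$, and pad with isolated vertices. The $(q-1)$-th difference of $c\mapsto\binom cq$ with step $h$ is $h^{q-1}c$ plus a constant. Running a protocol with loss $R$ on these $q$ graphs in parallel therefore estimates $B_{p,1}$ with loss $O(R/h^{2q-2})$. This uses the same number of rounds and satisfies $(q\varepsilon,q\delta)$-edge LDP, so the bounds for $q=1$ apply.

*Upper bounds.* Let $\hat x=x+\xi$ be debiased randomized response with budget $\varepsilon/2$. Its entries are independent and bounded by a constant. Expand $B_{p,q}(\hat x)-B_{p,q}(x)$ into orthogonal monomials in $\xi$. There are $O(m^sn^t)$ monomials that touch $s$ lower and $t$ upper vertices, each with coefficient $O(m^{p-s}n^{q-t})$. They contribute variance $O(m^{2p-s}n^{2q-t})$. As $s,t\ge1$, the one-round loss is $O(\Delta^2mn)$.

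For two rounds, we apply the noise cancellation of Chen and Peng [4] to whole lists. Vertex $j$ releases $B_{p,q}(x_j,\hat x_{-j})-B_{p,q}(\hat x)$ by the Laplace mechanism with budget $\varepsilon/2$. Given $\hat x$, this has sensitivity $O(\Delta)$. Adding all releases to $B_{p,q}(\hat x)$ multiplies each error monomial by $1-s$. The terms with $s\ge2$ contribute $O(\Delta^2n)$, and the Laplace noise contributes $O(\Delta^2m)$. ∎

**Summary of the optimal L2 losses.** The table lists the orders of the optimal losses. The first two rows are tight up to a factor $O(\Lambda^k)$, and the last is tight up to a constant.

| Statistic | One round | Any number of rounds | Rounds that suffice |
|---|---|---|---|
| Any $k$-linear $f$ | $\Gamma_1(f)$ | $\Gamma(f)$ | $k$ |
| Categories of size $b$ | $nb$ | $b^2+n/b$ | 2 |
| $(p,q)$-bicliques | $m^{2p-1}n^{2q-1}$ | $m^{2p-2}n^{2q-2}(m+n)$ | 2 |

## 7 Related Work

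**Graph analysis under edge LDP.** Imola et al. [15] give one-round and two-round algorithms for triangle counting, and Eden et al. [16] prove lower bounds for that problem. He et al. [1] use multiple rounds for common neighbors and optimize a scalar division of the budget. Chen and Peng [4] obtain optimal and near-optimal rates for counting a fixed subgraph, including under a degree bound, and separate one round from two. In their model both endpoints of an edge report. For $m=\Theta(n)$, the interactive rate in Theorem 8 agrees with theirs. For $n\gg m$, it is dominated by the term that comes from common neighbors.

**Distributed differential privacy.** Chan et al. [17] prove the optimal lower bound for sums. McGregor et al. [2] prove error bounds of order $\sqrt n$, up to a logarithm, for two-party inner products by studying the independent posteriors left by a transcript. Our lower bound starts from the same observation. Haitner et al. [3] sharpen the bound for $\delta\le1/n^2$ and ask, in the computational setting, for a characterization that covers more functions. These results bound the probability of a small error, which is stronger than bounding the L2 loss, but each concerns one function. Ghazi et al. [5] characterize the noninteractive error of quadratic forms up to polylogarithmic factors when each user holds one item, and show that interaction can help. Joseph et al. [18] prove a round hierarchy for sequentially interactive local protocols. Theorem 6 allows every vertex to speak in every round.

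**Linear queries.** Optimizing the noise covariance originates with the matrix mechanism [6]. Its near-optimality for linear queries is established in [7, 8], and Nikolov and Tang [9] prove optimality results among unbiased mean estimators. For $k=m=1$, $\Gamma(f)$ is the squared factorization norm of that theory, up to normalization. The dependence on the graph, the gap between max-min and min-max, and the need for rounds arise only for $k\ge2$.

## 8 Conclusion

We determined the optimal L2 loss of every multilinear statistic of constant degree under edge LDP. Adding correlated noise to the neighbor lists is optimal up to a factor $O(\Lambda^k)$, and the whole benefit of interaction lies in fitting that noise to the graph. For degree $k$, this takes $k$ rounds, and fewer do not suffice in general.

Our results treat $\varepsilon$ and $k$ as constants, take the worst case over all graphs, and assume that one layer reports. We leave open the corresponding characterizations for graphs of bounded degree, for protocols in which both layers report, and for general polynomials that are nonlinear in a single list.

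## References

[1] Y. He, K. Wang, W. Zhang, X. Lin, Y. Zhang. Common neighborhood estimation over bipartite graphs under local differential privacy. SIGMOD 2025.

[2] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.

[3] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. STOC 2022.

[4] X. Chen, P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

[5] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. On computing pairwise statistics with local differential privacy. arXiv:2406.16305.

[6] C. Li, M. Hay, V. Rastogi, G. Miklau, A. McGregor. Optimizing linear counting queries under differential privacy. PODS 2010.

[7] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.

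[8] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.

[9] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

[10] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science, 2014.

[11] T. Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. Linear Algebra and its Applications, 1979.

[12] D. Beaver, J. Feigenbaum. Hiding instances in multioracle queries. STACS 1990.

[13] M. Bafna, S. Srinivasan, M. Sudan. Local decoding and testing of polynomials over grids. Random Structures & Algorithms, 2020.

[14] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC 2010.

[15] J. Imola, T. Murakami, K. Chaudhuri. Locally differentially private analysis of graph statistics. USENIX Security 2021.

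[16] T. Eden, Q. C. Liu, S. Raskhodnikova, A. Smith. Triangle counting with local edge differential privacy. ICALP 2023.

[17] T.-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. ESA 2012.

[18] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. SODA 2020.
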